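\documentclass[reqno, 10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\title[]{Gradient descent with restarts and inexact\\ stepsizes at degenerate analytic minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $x^*$ be a strict local minimum of a real analytic $f:\mathbb{R}^d \rightarrow \mathbb{R}$. If the Hessian at $x^*$ is singular, gradient descent with a fixed stepsize converges, in general, only at a polynomial rate. We ask whether adaptive positive stepsizes can repair this when restarts from earlier iterates are allowed and every stepsize carries a small random relative error. The answer changes between three and four flat directions. If the kernel of the Hessian has dimension at most 3 and the minimal value is known, a randomized method based on exponentially growing stepsizes converges locally, with high probability, at rate $\exp(-n^c)$, where $c>0$ depends on $f$. Neither convexity nor a bound on the order of vanishing is needed. In contrast, there is a nonnegative polynomial on $\mathbb{R}^4$ with a single zero such that, from almost every initial point, every such rule working in the unit ball almost surely has $\|x_n - x^*\| \geq n^{-30}$ for all large $n$. This holds for every positive error level, even if the rule knows $f$.
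\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Introduction}
Gradient descent is slow at a degenerate minimum. For $f(x) = x^4/4$, a small fixed stepsize gives $|x_n| \asymp n^{-1/2}$. With the growing stepsizes $\tau e^{rn}$, the quantity $v_n = \tau e^{rn} x_n^2$ obeys
$$ v_{n+1} = e^r v_n (1-v_n)^2.$$
For small $r>0$ this recursion has an attracting positive fixed point, and $|x_n| \asymp e^{-rn/2}$ for small $x_0 \neq 0$. This effect was studied by Ho, Ren, Sanghavi, Sarkar and Ward \cite{ho}. The same stepsizes eventually blow up in a direction of positive curvature, and Cl\'ement and Steinerberger \cite{cs} showed that restarts make them useful at non-degenerate minima. One may hope that growth and restarts together can deal with every minimum of an analytic function.

The difficulty is that degenerate minima can be very far from convex. Already
$$ f(x,y) = (y-x^2)^2(y-x^2-x^{10})^2 + x^{100}$$
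has two curved ravines at distance about $x^{10}$ from each other. A tangent step that halves $x$ misses both by about $x^2$, and need not lead back to the ravine it came from. With more variables, ravines contain further ravines, and neighboring ones may slope in opposite directions. We show that all of this can be overcome when the Hessian has at most three flat directions. With four flat directions it cannot, at least for positive, slightly inexact stepsizes and bounded iterates.

\subsection{Algorithm}
A \textit{stepsize rule} selects, at time $n$, one of the points $x_j$, $j \leq n$, and a stepsize $\tau_n > 0$. It may use the entire past and its own coin flips. The next point is
\begin{equation} \label{eq:model}
x_{n+1} = x_j - (1+\beta \xi_n)\, \tau_n \nabla f(x_j),
\end{equation}
where $0 \leq \beta \leq 1/10$ is the error level and $\xi_n$ is uniform on $[-1,1]$ and independent of everything before it. The freedom to take $j<n$ covers restarts, rejected steps and line searches. Every step is counted, whether or not it is used later.

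Our rule assumes that the minimal value is known, and we normalize it to be 0. It maintains an upper bound $t$ for the distance to the minimum and sets $K = \lceil \log(1/t) \rceil$. It has three ingredients.
\begin{enumerate}
\item To \textit{relax} is to take $K^2$ steps with a fixed stepsize $\tau$.
\item A \textit{move} with stepsize $T$ is one step with stepsize $T$, the long step, followed by relaxation. Its \textit{length} is the Euclidean length of the long step.
\item A \textit{trial} consists of up to $K^2$ consecutive moves. There is a restart before the first move and, with probability $K^{-2}$, before each later one. A restart draws $\log T$ uniformly from $[\log(1/t), K^2]$ and $r$ uniformly from $\{0, 1/10\}$. If there is no restart, $T$ is replaced by $e^r T$. The trial is abandoned if the next move would have $T\|\nabla f\| > tK^{-14}$.
\end{enumerate}
If a move ends in $y$ and the moves of its trial up to $y$ have total length $\lambda$, then the \textit{score} of $y$ is $\log f(y) + K\lambda/t$. We call a point $y$ an \textit{exit} if
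$$f(y) \geq tK^{-2}\|\nabla f(y)\|.$$

\begin{algorithm}[h!]
\caption{Exponential stepsizes with random restarts}
\begin{algorithmic}
\Require A point $x = x_0$, a radius $t$, a stepsize $\tau$ and an integer $m$.
\Loop \Comment{one stage}
\State Set $K = \lceil \log(1/t) \rceil$ and relax $x$.
\For{$K^{21}$ rounds}
\State Run $K^m$ independent trials from $x$.
\If{$x$ or the endpoint of one of the moves is an exit $y$}
\State Step from $y$ with stepsize $tK^{-2}/\|\nabla f(y)\|$ and call the result $x$.
\State Skip the remaining rounds.
\Else
\State Replace $x$ by the endpoint of lowest score, if there is one.
\EndIf
\EndFor
\State Replace $t$ by $(1-K^{-5})t$.
\EndLoop
\end{algorithmic}
\end{algorithm}

If the algorithm hits the minimum exactly, it stays there.

\subsection{Main Results}
The first result allows any dimension and any order of vanishing.

\begin{thm}[Three flat directions] \label{thm:1}
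Let $f$ be real analytic near $x^* \in \mathbb{R}^d$, with $f(x^*) = 0 < f(x)$ for $x \neq x^*$, and suppose that
$$ \dim \ker \nabla^2 f(x^*) \leq 3.$$
Let $\tau > 0$ satisfy $\tau \|\nabla^2 f(x^*)\| \leq 1$ and let $0 \leq \beta \leq 1/10$. There are $m_0, t_0 > 0$, depending on $f$ and $\tau$, with the following property. If Algorithm 1 is started with $m \geq m_0$ and $\|x_0 - x^*\| \leq t \leq t_0$, then, with probability at least $1-t$, all its points lie within $2t$ of $x^*$ and
$$ \|x_n - x^*\| \leq \exp\left(-n^{1/(m+32)}\right) \qquad \mbox{for all large } n.$$
\end{thm}

The second result shows that, for $\beta > 0$, the number 3 cannot be increased, whatever rule is put in the place of Algorithm 1.

\begin{thm}[Four flat directions] \label{thm:2}
There is a polynomial $f \geq 0$ on $\mathbb{R}^4$ that vanishes only at the origin and has the following property. Let $\beta > 0$, let the last coordinate of $x_0$ be nonzero, and consider any stepsize rule that takes steps only from points in the unit ball. Then, almost surely,
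$$ \|x_n\| \geq n^{-30} \qquad \mbox{for all large } n.$$
\end{thm}

\textbf{Comments.}
\begin{enumerate}
\item In Theorem \ref{thm:1}, accuracy $\varepsilon$ costs a power of $\log(1/\varepsilon)$ steps instead of a power of $1/\varepsilon$. The exponents are chosen for the sake of the proof, and we make no claim about practical performance.
\item The polynomial in Theorem \ref{thm:2} is explicit (\S 4). It does not depend on the rule, on $n$ or on $\beta$, and the rule may know it. Adding squares and fourth powers of new variables gives examples for every kernel dimension between 4 and $d$.
\item The proof of Theorem \ref{thm:2} uses that stepsizes are positive, that $\beta>0$ and that the rule works in a bounded set. The rule of Theorem \ref{thm:1} obeys all three restrictions. We prove no lower bound for exact stepsizes.
\end{enumerate}

\subsection{Where the number four comes from}
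This subsection is informal. Relaxation removes the directions of positive curvature. The radial direction is also harmless, because near an analytic minimum a short descent step can barely increase the distance to $x^*$. With three flat directions, it remains to find an almost critical point of $f$ on a two-dimensional sphere. A ravine on a surface separates its neighborhood, so a line across it meets all nearby ravines, and the lowest one can be found again after every long step.

On a three-dimensional sphere, the lowest ravine can be a thin curved trench on top of a ridge. A long step leaves the trench, and descent then leads away from it. An iterate that has to follow the trench must do so in very short steps.

\subsection{Related results}
The closest work is that of Davis, Drusvyatskiy and Jiang \cite{ddj}. They alternate fixed steps with long Polyak steps and obtain nearly linear local convergence when $f$ grows at least like the fourth power of the distance to its minimizers and the Hessian has constant rank along them. Davis and Drusvyatskiy \cite{dd} give a short proof for convex $f$ with an isolated minimum. These results restrict the order of vanishing and allow any number of flat directions, while Theorem \ref{thm:1} does the opposite. Theorem \ref{thm:2} shows that, in the model \eqref{eq:model} with $\beta>0$ and bounded iterates, the two restrictions cannot simply both be dropped. Relaxation and the use of the Polyak ratio $f/\|\nabla f\|$ come from these papers. The underlying picture goes back to the ravine method of Gelfand and Tsetlin \cite{gt}.

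Exponential growth is taken from \cite{ho} and its combination with restarts from \cite{cs}, although our restarts are random and may return to earlier points. A related speedup of Adam on degenerate polynomials is studied in \cite{bai}. Kelner et al.\ \cite{kelner} interleave long and short steps for sums of non-interacting strongly convex functions. For smooth convex functions in unbounded dimension, the silver stepsizes \cite{ap} have the optimal polynomial rate among deterministic predetermined schedules \cite{jh}, and adaptive rules do better \cite{div}. The lower bound in \cite{jh} chooses the function after the schedule, whereas Theorem \ref{thm:2} uses one function against adaptive rules.

The tools in \S 2 are variations on known ones. Estimates like Lemma \ref{lem:log} occur in the theory of Lipschitz stratifications \cite{hy}. Lemma \ref{lem:values} is a weighted quantitative Sard estimate \cite{yc}, proved by the curve-length argument used in \cite{dk}. The comparison of $f$ with functions of the radius is in the spirit of Kurdyka, Mostowski and Parusi\'nski \cite{kmp}.

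\section{The Sheet Lemma}

We use the following standard facts \cite{bcr, vdm}: smooth cell decomposition, piecewise monotonicity and the existence of semialgebraic sections, all with uniform bounds in families; curve selection; Puiseux expansions of globally subanalytic functions of one variable; and the \L ojasiewicz inequalities. By the Cauchy--Crofton formula, the curves of a semialgebraic family have length $O(s)$ in every ball of radius $s$ \cite{yc}. The letters $c, C$ denote positive constants that may change from line to line.

\subsection{Sheets}
For a nonzero polynomial $q$, let $Z(q)$ be the union of the real zero sets of those $\partial^\alpha q$, $|\alpha| \geq 0$, that do not vanish identically.

\begin{lemma} \label{lem:log}
(a) We have $|\partial^\alpha q(x)| \leq C |q(x)| \dist(x, Z(q))^{-|\alpha|}$ outside $Z(q)$.

(b) Let $u$ be a semialgebraic function on an open set $U \subset \mathbb{R}^2$. There is an open semialgebraic $U' \subset U$ with $\dim(U \setminus U') \leq 1$ on which $u$ is smooth and
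$$\|\nabla u(x)\| \leq C|u(x)|/\dist(x, \mathbb{R}^2 \setminus U').$$
\end{lemma}

\begin{proof}
(a) We use induction on the degree. Let $\delta = \dist(x, Z(q))$. By the induction hypothesis and Taylor's formula, $\partial_i q$ changes by at most half of its size on $B(x, c\delta)$. Since $q$ has no zero there, $|q(x)| \geq c\delta |\partial_i q(x)|/2$. The induction hypothesis then gives the higher derivatives.

(b) After removing a curve, on each component $u$ is either zero or a smooth root of an irreducible polynomial $\sum_j b_j(x) u^j$ with $b_0 \not\equiv 0$. Remove also $Z(q)$, where $q$ runs through the nonzero $b_j$ and the discriminant. Let $\delta = \dist(x, \mathbb{R}^2 \setminus U')$. By (a), each such $q$ keeps its modulus up to a factor 2 on the complex ball of radius $c\delta$ around $x$. Hence $u$ extends holomorphically to this ball, without zeros. At each point of the ball, the two largest terms $|b_j u^j|$ are comparable. Thus $\log|u|$ is within $O(1)$ of one of the boundedly many numbers $(j-i)^{-1}\log|b_i(x)/b_j(x)|$. By connectedness it has bounded oscillation, and Cauchy's estimate applies.
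\end{proof}

Let $g$ be a nonconstant polynomial on $\mathbb{R}^3$. Let $Z_2$ be the union of the sets $Z(\partial_i g)$ over the nonzero $\partial_i g$, and let $\delta_2(z) = \dist(z, Z_2)$. By Lemma \ref{lem:log}(a) and Taylor's formula,
\begin{equation} \label{eq:off}
\delta_2(z)^{|\alpha|-1} |\partial^\alpha g(y)| \leq C \|\nabla g(z)\| \qquad \mbox{if } \|y - z\| \leq 3\delta_2(z), \ |\alpha| \geq 1.
\end{equation}
The next lemma describes $g$ close to $Z_2$. For a smooth surface $\Sigma$, a point $q \in \Sigma$ and a unit normal $\nu$ at $q$, we write $b = \nabla_\Sigma g(q)$ for the tangential gradient and
$$ \sigma = \|b\|, \qquad P(w) = g(q + w\nu) - g(q) = \sum_{k \geq 1} a_k w^k,$$
$$ M(s) = \sum_{k\geq 1} |a_k| s^k, \qquad \mu(s) = \sum_{k \geq 1} |a_k| s^{k-1}.$$

\begin{lemma}[Sheet Lemma] \label{lem:sheet}
There are a closed one-dimensional semialgebraic set $Z_1$, containing a ray from the origin, and finitely many disjoint smooth semialgebraic surfaces, called sheets, which cover $Z_2 \setminus Z_1$ and have the following property. Let $q$ lie on a sheet $\Sigma$, let $\delta = \dist(q, Z_1) > 0$ and let $\varepsilon \leq c$. On $B(q, \varepsilon\delta)$ there are smooth functions $w$, the signed distance to $\Sigma$, and $a$, with $a(q) = g(q)$ and $\nabla a \perp \nabla w$, such that
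\begin{align*}
\nabla w &= \nu + O(\varepsilon), \qquad \nabla a = b + O(\varepsilon \sigma), \qquad g = a + P(w) + O(\varepsilon M(|w|)),\\
\nabla g &= \nabla a + \big(P'(w) + O(\varepsilon \mu(|w|))\big) \nabla w + O(M(|w|)/\delta).
\end{align*}
\end{lemma}

\begin{proof}
Stratify $Z_2$ and subdivide the two-dimensional strata according to the largest coordinate of their normal. By cell decomposition, $Z_2$ is, up to a set of dimension at most one, a disjoint union of graphs of smooth semialgebraic functions $\theta$ with $\|\nabla \theta\| \leq \sqrt{2}$ over open subsets of the coordinate planes. For each graph, apply Lemma \ref{lem:log}(b) to the first derivatives of $\theta$, to the first derivatives of $g(\cdot, \theta(\cdot))$, and to the coefficients $a_k$, regarded as functions of the base point. The graphs over the intersections of the resulting sets $U'$ are the sheets. Let $Z_1$ be the closure of the union of their frontiers, the rest of $Z_2$, and a ray.

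The domain of $\Sigma$ contains the disk of radius $\delta/2$ around the projection of $q$, since otherwise a lifted segment would reach the frontier within distance less than $\delta$. Hence the curvature of $\Sigma$ near $q$ is $O(1/\delta)$. Each of the listed functions $u$ has gradient $O(|u|/\delta)$ and changes by a factor $1 + O(\varepsilon)$ within distance $2\varepsilon\delta$ of $q$. The nearest point projection $\pi$ onto $\Sigma$ is smooth on the ball, and its derivative differs by $O(\varepsilon)$ from the orthogonal projection onto $\nu^\perp$. Put $a = g \circ \pi$. The claims follow from the identity $g = a + \sum_k (a_k \circ \pi) w^k$ and its derivative.
\end{proof}

Suppose that $P \not\equiv 0$. We call a scale $s>0$ \textit{$k$-dominated} if
$$ |a_k| s^k > 100 \deg(g) \sum_{j \neq k} |a_j| s^j.$$
If $|w|$ is $k$-dominated, then $P(w)$ and $wP'(w)/k$ are within one percent of $a_k w^k$, and $M(|w|) \leq 1.01|a_kw^k|$. For each $k$, the $k$-dominated scales form an interval, by convexity in $\log s$. Two different monomials are comparable only on an interval of bounded logarithmic length. There is therefore a constant $A$, depending only on $\deg g$, such that
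\begin{equation} \label{eq:dom}
\mbox{every } [s, As] \mbox{ contains some } [s', 4s'] \mbox{ that is $k$-dominated for one } k.
\end{equation}
We will also use that $M$ and $\mu$ are nondecreasing and grow by at most a factor $R^{\deg g}$ when their argument is multiplied by $R \geq 1$.

\subsection{Almost critical values}
Write $\delta_1(z) = \dist(z, Z_1)$. Note that $\delta_1(z) \leq \|z\|$.

\begin{lemma} \label{lem:values}
Suppose that $g > 0$ on a punctured neighborhood of $0$, and let $p \in \mathbb{N}$. There are finitely many positive functions $c_i(\rho)$, defined for small $\rho>0$, with $|(\log c_i)'(\rho)| \leq C/\rho$ and the following property. Put
$$ \Delta(z) = \min\Big\{ g(z), \ \min_i \big|g(z) - c_i(\|z\|)\big| \Big\}.$$
If $X$ is $\mathbb{R}^3$ or a sheet, and $z \in X$ is small and nonzero, then
$$ \Delta(z) \leq C \log(1/\|z\|) \, \big(\delta_1(z) + \|z\|^p\big) \, \|\nabla_X g(z)\|.$$
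\end{lemma}

\begin{proof}
It suffices to treat one $X$. Near $0$, the set $Z_1$ consists of finitely many arcs $\gamma_j(\rho)$ with $\|\gamma_j(\rho)\| = \rho$. By their Puiseux expansions they are 2-Lipschitz. Thus $\delta_1(z) \geq \min_j \|z - \gamma_j(\rho)\|/3$ on the sphere $S_\rho$ of radius $\rho$.

Let $G = (\delta_1 + \rho^p)\|\nabla_X g\|$ and $E_\lambda = \{z \in X \cap S_\rho : G(z) \leq \lambda\}$. Choose a section $y \mapsto z(y)$ of $g: E_\lambda \rightarrow g(E_\lambda)$, semialgebraically in $(\rho, \lambda, y)$. Differentiating $g(z(y)) = y$ gives $1 \leq \lambda \|z'(y)\|/(\delta_1 + \rho^p)$ for all but finitely many $y$. We integrate, split the sphere into dyadic shells around the points $\gamma_j(\rho)$ with radii between $\rho^p$ and $2\rho$, and apply the length bound in each shell. This shows that $g(E_\lambda)$ has measure at most $C\lambda \log(1/\rho)$.

Now let $\phi_\rho(y) \in [0, \infty]$ be the infimum of $G$ on $X \cap S_\rho \cap \{g = y\}$. For small $\rho$ there are semialgebraic functions $c_i(\rho)$, running from $\min_{S_\rho} g$ to $\max_{S_\rho} g$, such that $\phi_\rho$ is monotone between consecutive ones. If $z \in X \cap S_\rho$, then $\phi_\rho \leq G(z)$ on the open interval between $g(z)$ and one of the adjacent $c_i(\rho)$. This interval lies in $g(E_\lambda)$ for every $\lambda > G(z)$, which proves the inequality. The bound on $(\log c_i)'$ follows from the Puiseux expansion of $c_i$.
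\end{proof}

\subsection{The radial direction}

\begin{lemma} \label{lem:star}
Let $f$ be analytic near $0 \in \mathbb{R}^d$ with $f(0) = 0 < f(x)$ for $x \neq 0$. There is $\kappa > 0$ such that, for all small $x$,
$$ \langle \nabla f(x), x \rangle \geq f(x) - \|x\|^{1+\kappa} \|\nabla f(x)\|.$$
\end{lemma}

\begin{proof}
By the \L ojasiewicz gradient inequality, $\nabla f(x) \neq 0$ for small $x \neq 0$. Let $\omega(\rho)$ be the maximum of $(f - \langle \nabla f, x\rangle)_+/(\|x\| \|\nabla f\|)$ on $S_\rho$. This function is globally subanalytic, so it suffices to show that $\omega(\rho) \rightarrow 0$. Otherwise there is an analytic arc $\gamma(s)$, vanishing to order $j \geq 1$ at $s=0$, on which $f - \langle \nabla f, \gamma \rangle \geq c\|\gamma\| \|\nabla f\|$. The function $f(\gamma(s))$ vanishes to some order $i \geq 2j$. Differentiating it and using $s\gamma'(s) = j\gamma(s) + o(\|\gamma(s)\|)$ gives
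$$ \langle \nabla f, \gamma \rangle = (i/j + o(1)) f + o(\|\gamma\| \|\nabla f\|),$$
which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}

Let $x^* = 0$. Constants may depend on $f$ and $\tau$. All $o(\cdot)$ terms refer to $t \rightarrow 0$ and are uniform in the points and the errors $\xi_n$ under consideration. We may assume that the kernel has dimension exactly 3. Otherwise we add fourth powers of new variables, which start at 0 and remain there.

\subsection{Reduction to three variables}
Write $x = (z, \zeta)$, with $z \in \mathbb{R}^3$ in the kernel of the Hessian and $\zeta$ in its range, where the Hessian acts as a positive definite matrix $Q$. The equation $\nabla_\zeta f = 0$ has an analytic solution $\zeta = \varphi(z) = O(\|z\|^2)$. Put $g_0(z) = f(z, \varphi(z))$. This function is nonnegative and has zero Hessian at 0, so it vanishes to order at least 4. By the \L ojasiewicz inequalities there is $p \in \mathbb{N}$ such that the Taylor polynomial $g$ of $g_0$ of degree $4p$ satisfies
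\begin{equation} \label{eq:loj}
g \geq t^p, \quad \|\nabla g\| \geq t^p, \quad \|\nabla^2 g\| \leq Ct^2, \quad |g - g_0| + \|\nabla g - \nabla g_0\| \leq Ct^{4p}
\end{equation}
on the annulus $t/4 \leq \|z\| \leq 2t$, for all small $t$. We apply \S 2 to this $g$ and $p$.

Let $e = \zeta - \varphi(z)$. For $\|x\| \leq 3t$ we have
$$ \nabla_z f = \nabla g_0 + O(t\|e\|), \qquad \nabla_\zeta f = Qe + O(t\|e\|), \qquad 0 \leq f - g_0 \leq C\|e\|^2.$$
Since $0.9\tau \leq (1+\beta\xi_n)\tau \leq 1.1/\|Q\|$, one step of a relaxation therefore satisfies
$$ \|e'\| \leq (1-2c)\|e\| + Ct\|\nabla g_0(z)\|, \qquad \|z' - z\| \leq C(\|\nabla g_0(z)\| + t\|e\|).$$
It changes $\nabla g_0$ by $O(t^2\|z'-z\|)$. Consequently, $\|e\| + \|\nabla g_0\|$ grows by a factor of at most $1+Ct$, and the quantity $u = \|e\| - \sqrt{t}\|\nabla g_0\|$ obeys $u' \leq (1-c)u$. A relaxation has $K^2$ steps. If it ends with $z$ in the annulus, then its endpoint is \textit{settled}, meaning that $\|e\| \leq 2\sqrt{t}\|\nabla g(z)\|$. At a settled point,
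\begin{equation} \label{eq:settled}
\nabla f = (\nabla g, 0) + O(\sqrt{t}\|\nabla g\|), \qquad -Ct^{4p} \leq f - g \leq Ct\|\nabla g\|^2.
\end{equation}

Consider a move of length $\ell \leq t/K$ from a settled point. Let $\widetilde T \geq 1/(2t)$ be the stepsize of its long step, including the error. After the long step, $\|e\| + \|\nabla g_0\| \leq C\sqrt{t}\,\ell$. The relaxation then displaces $z$ by $O(K^2\sqrt{t}\,\ell)$. Thus the whole move acts by
\begin{equation} \label{eq:move}
z' = z - \widetilde T \nabla g(z) + o(\ell), \qquad \ell = (1+o(1))\widetilde T\|\nabla g(z)\|.
\end{equation}
In particular, if a trial starts at a settled point with $t/3 \leq \|z\| \leq 3t/2$, then all its moves end in settled points over the annulus. Put $\ell_0(z) = \|\nabla g(z)\|/t$. By \eqref{eq:loj}, $\nabla g$ changes by $O(t\|\nabla g(z)\|)$ on $B(z, 3\ell_0)$. Hence
\begin{equation} \label{eq:safe}
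\mbox{a move of length } \ell \in [\ell_0, 2.5\ell_0] \mbox{ lowers } g \mbox{ by } (1+o(1))\ell\|\nabla g(z)\|.
\end{equation}

\subsection{Steering a trial}
Condition on all the errors $\xi_n$ of a trial. They are independent of its coin flips. To \textit{steer} the trial is to prescribe before each move, depending on the errors and on the moves so far, either that there is no restart or that there is a restart with a given $r$ and a given stepsize, up to a factor $1 \pm 1/K$. We call the second option a \textit{request}. A requested move from $z$ may have any length in $[2\ell_0(z), CtK^{-15}]$, since by \eqref{eq:loj} and \eqref{eq:move} the corresponding stepsizes lie inside the range of a restart and do not cause the trial to be abandoned.

Each request is met with conditional probability at least $K^{-2} \cdot cK^{-3} \geq K^{-6}$, and $(1-K^{-2})^{K^2} \geq 1/4$. Thus a trial follows a prescription with a bounded number of requests with probability at least $K^{-m_1}$, for a constant $m_1$.

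\begin{lemma}[Main Lemma] \label{lem:main}
A trial from a settled point with $t/3 \leq \|z\| \leq 3t/2$ can be steered, with $O(1)$ requests and $O(K)$ moves, to a point $z'$ with the following property. There is an upper bound $\lambda \leq CtK^{-15}$ for the total length of the moves such that $D = g(z) - g(z')$ satisfies
$$ D \geq c\lambda \min\{\|\nabla g(z)\|, \|\nabla g(z')\|\} \qquad \mbox{and} \qquad \Delta(z) \leq CK^{18} D + C\lambda\, g(z)/t.$$
\end{lemma}

\begin{proof}
Let $h = \delta_1(z)K^{-15}$ and $\ell_0 = \ell_0(z)$, and note that $\|z\|^p \leq \ell_0 \leq Ct^2$. Lemma \ref{lem:values} gives $\Delta(z) \leq CK^{16}(h + \ell_0)\|\nabla g(z)\|$. We are therefore done whenever we achieve
\begin{equation} \label{eq:plain}
D \geq c\lambda\|\nabla g(z)\| \qquad \mbox{with} \qquad \lambda \geq c(h+\ell_0)/K^2.
\end{equation}
If $h \leq K^2\ell_0$, one move of length $2\ell_0$ does this, by \eqref{eq:safe}. So assume that $h > K^2\ell_0$. Then $\|\nabla g\| \leq t\ell_0 + CKt^2h = o(th)$ on $B(z, Kh)$, and every move of length comparable to $h$ from a point in this ball can be requested. All moves below take place in $B(z, Ch)$.

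\smallskip
\textit{Step 1: the first move.} Let $z(\ell)$ be the outcome of the first move if its length is $\ell$, and let $\psi(\ell) = g(z(\ell))$. Relaxation is 2-Lipschitz and $\|z(0) - z\| \leq CK^2\|\nabla g(z)\| = o(\ell_0)$. Hence $z(\cdot)$ is 2-Lipschitz and stays in $B(z, 3h)$ for $0 \leq \ell \leq h$. By \eqref{eq:safe}, the mean of $\psi'$ over $[0, \ell_0]$ is $-(1+o(1))\|\nabla g(z)\|$. In particular, $S = \max_{[0,h]}|\psi'|$ is at least $t^p/2$.

A relaxation step is a holomorphic map that multiplies the norm of a small complex vector $x$ by at most $1 + C\|x\|$. Thus $\psi$ is holomorphic and bounded by 1 for $|\ell| \leq \sqrt{t}$. On $[0,t]$ it therefore agrees, together with two derivatives, with a polynomial of bounded degree up to an error $t^{p+1}$. Markov's inequality gives
\begin{equation} \label{eq:markov}
\max_{[0,h]}|\psi''| \leq CS/h.
\end{equation}
If $S \leq K\|\nabla g(z)\|$, it follows that $\psi' \leq -\|\nabla g(z)\|/2$ on $[0, 2ch/K]$. A move of length $ch/K$ then achieves \eqref{eq:plain}. From now on, we assume that $S > K\|\nabla g(z)\|$.

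\smallskip
\textit{Step 2: finding a normal gradient.} Since $|\psi'(\ell)| \leq 2\|\nabla g(z(\ell))\|$, the estimate \eqref{eq:off} forces $\delta_2 = \delta_2(z) < h$. A nearest point $q \in Z_2$ lies on a sheet $\Sigma$. We use the notation of the Sheet Lemma at $q$. Its conclusions hold on $B(z, Kh)$ with $\varepsilon = o(1)$. By \eqref{eq:off},
\begin{equation} \label{eq:small}
\sigma \leq C\|\nabla g(z)\| = o(S), \qquad M(|w(z)|) \leq M(\delta_2) \leq C\delta_2\|\nabla g(z)\| = o(Sh).
\end{equation}
Consider the path formed by the segment from $z$ to $z(0)$ and the curve $z(\ell)$, $0 \leq \ell \leq h$. On it, $|g - g(z)| \leq 2Sh$, and hence $|g - a| \leq 3Sh$ by \eqref{eq:small}. Let $W$ be the maximum of $|w|$ on the path. We claim that $M(W) \leq CSh$. If $W \leq A\delta_2$, this follows from \eqref{eq:small}. Otherwise, by \eqref{eq:dom}, the path contains a point at which $|w| \in [W/A, W]$ is dominated. There $M(|w|) \leq 2|g-a|$, and the claim follows again.

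Along the path, the component of $\nabla g$ orthogonal to $\nabla w$ is therefore $O(\sigma + Sh/\delta_1(z)) = o(S)$. By \eqref{eq:markov}, $|\psi'| \geq S/2$ on an interval of length $ch$ in $[ch, h]$. We request its midpoint as the length of the first move. The move ends in a point $y_1$ with $|w(y_1)| \leq 4h$ and $\|\nabla g(y_1)\| \geq S/4$, and the direction of $\nabla g(y_1)$ is $\pm\nu + o(1)$. We also learn that $\mu(4h) \geq cS$.

\smallskip
\textit{Step 3: slope or ravine.} By \eqref{eq:dom}, there is $H \in [100h, Ch]$ such that $[H/2, H]$ is $k$-dominated for some $k$. We have $\mu(H) \geq cS$. By \eqref{eq:small}, at all points of $B(z, Ch)$ with $H/2 \leq |w| \leq H$,
\begin{equation} \label{eq:wall}
|g - g(z) - a_kw^k| \leq |a_kw^k|/50, \qquad \frac{\nabla g}{\|\nabla g\|} = \operatorname{sign}(a_kw^{k-1})\,\nu + o(1).
\end{equation}
We request a move of length $3H/4$ from $y_1$. It ends in a point $y_2$ with $0.7H \leq |w| \leq 0.8H$. If $a_kw^k < 0$ at $y_2$, then $g(z) - g(y_2) \geq cSh$ and \eqref{eq:plain} holds. If $a_kw^k > 0$ and $k$ is odd, a further move of length $3H/2$ crosses $\Sigma$ and gives the same conclusion. It remains to treat the case where $k$ is even and $a_k > 0$. In this case $-\nabla g(y_2)$ points towards $\Sigma$.

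\smallskip
\textit{Step 4: the lowest sheet.} Choose a coordinate vector $e_i$ with $|\langle e_i, \nu\rangle| \geq 1/2$. Let $I$ be the segment through $z$ in the direction $e_i$ along which $w$ runs through $[-H, H]$, and let $q_*$ minimize $g$ on $I$. Then $g(q_*) \leq g(z)$, so $|w(q_*)| < H/2$ by \eqref{eq:wall}. Thus $\partial_i g(q_*) = 0$, and $q_*$ lies on a sheet $\Sigma_*$. We mark with a star the objects of the Sheet Lemma at $q_*$. Its conclusions again hold on $B(z, Kh)$ with $\varepsilon = o(1)$.

We may choose $\nu_* = \nu + o(1)$. This is clear if $\Sigma_* = \Sigma$. Otherwise $w$ has no zero on $\Sigma_* \cap B(z, Kh)$. For each unit vector $v \perp \nu_*$, this set contains a curve from $q_*$ to $q_* + (Kh/2)(v + o(1))$, along which $w$ changes by $(Kh/2)(\langle v, \nu\rangle + o(1))$. Since $|w(q_*)| \leq Ch$ and $v$ can be replaced by $-v$, we get $\langle v, \nu\rangle = o(1)$.

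Because $\nabla g(q_*) \perp e_i$, this vector is comparable in norm to its component orthogonal to $\nu_*$, and also to its component orthogonal to $\nabla w$. It follows that
$$ \mu_*(0) \leq C\sigma_* \qquad \mbox{and} \qquad ct^p \leq \sigma_* \leq C\big(\sigma + M(H)/\delta_1(z)\big) = o(\mu(H)).$$
On the other hand, $c\mu(H) \leq \|\nabla g(y_2)\| \leq C(\sigma_* + \mu_*(Ch))$. Hence $\sigma_* = o(\mu_*(h))$. Fix a constant $\Lambda \geq 10$ with $\mu_*(0) \leq \Lambda\sigma_*/2$ and define $s_1$ by
$$\mu_*(s_1) = \Lambda\sigma_*.$$
Then $s_1 = o(h)$. Since $g$ vanishes to order at least 4 at the origin, $\mu_*(s) - \mu_*(0) \leq Ct^2s$ for $s \leq t$. Therefore
\begin{equation} \label{eq:soft}
\mu_*(s) \leq Ct^2 s \quad \mbox{for } s_1 \leq s \leq t, \qquad \mbox{and} \qquad s_1 \geq t^p.
\end{equation}

Let $s \in [s_1, H/4]$ be $j$-dominated for $P_*$. The segment $I$ contains points with $w_* = s$ and $w_* = -s$, within distance $3s$ of $q_*$. At these points
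$$ 0 \leq g - g(q_*) \leq 4\sigma_* s + a_{*,j}(\pm s)^j + M_*(s)/50.$$
Since $M_*(s) \geq 10\sigma_* s$, we conclude that $j$ is even and $a_{*,j} > 0$.

\smallskip
\textit{Step 5: descending with exponential stepsizes.} Call a point \textit{regular} if $s = |w_*|$ lies in $[s_1, H/4]$ and is $j$-dominated for some $j$. At such a point, the component of $-\nabla g$ along $\nabla w_*$ points towards $\Sigma_*$. Its size is within two percent of $ja_{*,j}s^{j-1}$ and is at least $\|\nabla g\|/2$. By \eqref{eq:move} and the Sheet Lemma, a move of length $\ell \leq Ch$ and stepsize $T$ from a regular point satisfies
\begin{align}
w_*' &= (1 - \vartheta v)\,w_*, \qquad \mbox{where } v = Tja_{*,j}s^{j-2} \mbox{ and } 0.8 \leq \vartheta \leq 1.2, \label{eq:normal}\\
a_*' &\leq a_* - \frac{\sigma_*^2\,\ell}{2\|\nabla g\|} + o(\sigma_*\ell). \label{eq:along}
\end{align}
For \eqref{eq:along} we used $\nabla a_* \perp \nabla w_*$. With a request, the change in $w_*$ can be prescribed up to a factor $1+o(1)$. By \eqref{eq:soft}, all lengths comparable to $s$ can be requested.

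From a regular point, request $v = 1/10$, with $r = 0$ if $j = 2$ and $r = 1/10$ if $j \geq 4$. Then let the trial run without restarts. As long as the points are regular with the same $j$, \eqref{eq:normal} gives
$$ v' = e^r v(1 - \vartheta v)^{j-2}.$$
For $j = 2$, the quantity $v$ is constant. For $j \geq 4$, we have $v' \leq v$ when $1/10 \leq v \leq 1/8$, because $e^{1/10} \cdot 0.92^2 < 1$, and $v' \geq v$ when $v \leq 1/(20j)$. In both cases $v$ stays in $[c, 1/8]$, so each move multiplies $s$ by a factor in $[0.85, 1-c]$.

We stop as soon as $s \leq 2As_1$. If, before that, $s/2$ ceases to be $j$-dominated, we use \eqref{eq:dom} to choose a dominated interval $[s', 4s'] \subset [s/(2A), s/2]$. We request a move to $|w_*| = 2s'$ on the same side of $\Sigma_*$, and begin again with the new exponent. No exponent occurs twice, so this happens at most $\deg g$ times.

We call the whole procedure a \textit{descent}. It uses $O(1)$ requests and, since $s_1 \geq t^p$, only $O(K)$ moves. Its total length is $O(h)$, so by \eqref{eq:along} it increases $a_*$ by at most $o(\sigma_*h)$. It ends in a regular point with $|w_*| \leq 2As_1$, at which
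\begin{equation} \label{eq:floor}
\|\nabla g\| \leq C\sigma_* \qquad \mbox{and} \qquad g \leq a_* + C\sigma_*s_1 = a_* + o(\sigma_*h).
\end{equation}

\smallskip
\textit{Step 6: advancing along the sheet.} Choose an interval $[s_0, 4s_0] \subset [H/(4A), H/4]$ that is dominated for $P_*$. From $y_2$, we request a move that crosses $\Sigma_*$ and lands at $|w_*| = 2s_0$, and then we descend. After this, $a_* \leq g(q_*) + C\sigma_*h$. From the end of a descent, we again request a move across $\Sigma_*$ to $|w_*| = 2s_0$ and descend. This crossing has length comparable to $h$. By \eqref{eq:along} and \eqref{eq:floor}, it lowers $a_*$ by at least $c\sigma_*h$.

After a bounded number of repetitions, we reach a point $z'$ with
$$ g(z') \leq g(q_*) - \sigma_*h \qquad \mbox{and} \qquad \|\nabla g(z')\| \leq C\sigma_*.$$
This is the first assertion of the lemma, with $\lambda = Ch$. Lemma \ref{lem:values}, applied on $\Sigma_*$, gives $\Delta(q_*) \leq CK^{16}\sigma_*h$. The minimum defining $\Delta(q_*)$ is attained either by $g(q_*)$ or by an index $i$ with $c_i(\|q_*\|) \leq 2g(q_*) \leq 2g(z)$. In both cases,
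$$ \Delta(z) \leq \Delta(q_*) + \big(g(z) - g(q_*)\big) + Cg(z)h/t \leq CK^{16}D + C\lambda\, g(z)/t,$$
which is the second assertion.
\end{proof}

\subsection{One round}
Consider a round that starts at a point with $t/2 \leq \|x\| \leq 3t/2$. This point is the endpoint of a relaxation, so $\|\zeta\| = O(t^2)$. Hence $\|z\| \geq t/3$ and $x$ is settled. Steer a trial to the point $z'$ of the Main Lemma, and suppose that neither its starting point nor this endpoint is an exit. By \eqref{eq:settled}, $\|\nabla g\| \geq K^2g/(2t)$ at $z$ and at $z'$. The Main Lemma shows that $\Gamma = \log(g(z)/g(z'))$ satisfies
$$ \Gamma \geq \log(1 + cK^2\lambda/t) \geq 2K\lambda/t \qquad \mbox{and} \qquad \Delta(z)/g(z) \leq CK^{18}\Gamma.$$

We request one more move, of length $2\ell_0(z')$. By \eqref{eq:safe} and \eqref{eq:settled}, the value of $\log f$ at its endpoint is at most
$$ \log g(z') - \frac{\|\nabla g(z')\|^2}{t\,g(z')}.$$
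The last fraction is at least $4t^{2p}$. It is also at least twice the contribution of this move to the term $K\lambda/t$ in the score, since that contribution is at most $3K\|\nabla g(z')\|/t^2$. The final point therefore has score at most
\begin{equation} \label{eq:score}
\log g(z) - \Gamma/2 - 2t^{2p} \leq \log g(z) - K^{-19}\Delta(z)/g(z) - 2t^{2p}.
\end{equation}

Except with probability $\exp(-K^{m - m_1})$, one of the $K^m$ trials follows this prescription. The round then either finds an exit or selects a point $x^+ = (z^+, \zeta^+)$ whose score obeys \eqref{eq:score}. Define
$$ L_i(z) = \log g(z) - \log c_i(\|z\|).$$
If $x^+$ was reached by moves of total length $\lambda^+$, then $\|z^+ - z\| \leq 2\lambda^+$ by \eqref{eq:move}. Thus $\log c_i$ changes by at most $C\lambda^+/t \leq K\lambda^+/t$, which is paid for by the score. Moreover, $\log g(z^+) \leq \log f(x^+) + Ct^{3p}$. We conclude that, \textit{for every} $i$,
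\begin{equation} \label{eq:progress}
L_i(z^+) \leq L_i(z) - cK^{-19}\min\Big\{1, \min_j |L_j(z)|\Big\} - t^{2p}.
\end{equation}

Inequality \eqref{eq:progress} can hold in at most $O(K^{20})$ consecutive rounds. Indeed, all $L_i$ decrease and satisfy $|L_i| \leq CK$, so there are $O(K^{20})$ rounds with $\min_j|L_j| \geq 1$. For each $i$ and each of the $O(K)$ dyadic intervals between $t^{2p}$ and 1, there are $O(K^{19})$ rounds in which the minimum is attained at $i$ and lies in that interval. Finally, there are $O(1)$ rounds in which the minimum is below $t^{2p}$.

\subsection{Conclusion}
Suppose that a stage begins with $\|x\| \leq t$. A relaxation step multiplies $\|x\|$ by at most $1+Ct$. By Lemma \ref{lem:star}, any step of length $\ell$ satisfies
\begin{equation} \label{eq:radius}
\|x'\|^2 \leq \|x\|^2 - 2\ell\frac{f(x)}{\|\nabla f(x)\|} + \ell^2 + 2\ell\|x\|^{1+\kappa}.
\end{equation}
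Each point of the stage, apart from the result of a step from an exit, descends from the initial point through at most $K^{23}$ long steps of length at most $1.1tK^{-14}$ and at most $2K^{25}$ relaxation steps. Along any part of such a chain, $\|x\|^2$ increases by at most $O(t^2K^{-5})$. In particular, all these points have norm at most $3t/2$.

If the stage finds an exit, the step taken from it has length between $0.9tK^{-2}$ and $1.1tK^{-2}$. By \eqref{eq:radius}, it lowers $\|x\|^2$ by at least $t^2K^{-4}/2$, so the stage ends with $\|x\| \leq (1-K^{-5})t$. If there is no exit and some round starts with $\|x\| < t/2$, the stage ends with $\|x\| \leq 0.6t$. In the remaining case, \eqref{eq:progress} must fail in one of the $K^{21}$ rounds. For $m \geq m_0 = m_1 + 2$, this has probability at most $K^{21}e^{-K^2} \leq e^{-2K}$.

There are $O(K^5)$ stages for each value of $K$, so the failure probabilities add up to less than the initial value of $t$. If no stage fails, each stage begins with $\|x\| \leq t$ and stays in $B(0, 2t)$. A stage has $O(K^{m+25})$ steps. If step $n$ belongs to a stage with parameter $K$, then $n \leq CK^{m+31}$ and $\|x_n\| \leq 2e^{1-K}$. This proves Theorem \ref{thm:1}. \qed

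\section{Proof of Theorem \ref{thm:2}}

\subsection{The polynomial}
We write points of $\mathbb{R}^4$ as $(x, y, z, t)$ and put $u = y - x^2$. For $t \neq 0$, let
$$ s = \frac{x}{t^{24}}, \qquad w = \frac{u}{t^{72}}, \qquad v = \frac{z}{t^{216}}, \qquad \eta = t^2, \qquad N = 1728.$$
Define $f = t^N E$, where
\begin{align*}
E = 5 &+ (s - w^2 - 2)^2 - 4w^2 + \big(1 + (s+3)^2\big)v^2 + \frac{(1-v)^2w^2}{\eta^2} \\
&+ (s/4)^{72} + w^{24} + v^8.
\end{align*}
After multiplication by $t^N$, the first line is a polynomial divisible by $t$, and the second line is $(x/4)^{72} + u^{24} + z^8$. Moreover, $E \geq 5 - 4w^2 + w^{24} \geq 1$. Hence $f$ is a nonnegative polynomial that vanishes only at the origin.

Minimizing over $v$ digs a trench of width about $\eta$ along $w=0$. For $s>0$, the trench lies on top of a ridge, and its lowest point is near $s=2$. We call a point \textit{special} if
$$ |w| \leq \eta^2 \qquad \mbox{and} \qquad |s - 2| \leq 1/4.$$
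We write $F$ for $f$ regarded as a function of $(x,u,z,t)$, and record that
\begin{align*}
E_s &= 2(s - w^2) - 4 + 2(s+3)v^2 + 18(s/4)^{71},\\
E_w &= w\big[4(w^2 - s) + 2(1-v)^2/\eta^2 + 24w^{22}\big],\\
E_v &= 2\big(1 + (s+3)^2\big)v - 2(1-v)w^2/\eta^2 + 8v^7.
\end{align*}

\begin{lemma} \label{lem:trench}
Consider a gradient step with positive stepsize between two points of the unit ball, starting at a point with $t \neq 0$ sufficiently small. Primes refer to its endpoint.

(a) If the starting point is not special, then $|t' - t| \leq 2t^2$.

(b) If $1 \leq s \leq 3$ and $10|t| \leq |w| \leq 1/2$, then $|u'| \geq |u| - t^{100}$.
\end{lemma}

\begin{proof}
(a) Write $\nabla E = (E_s, E_w, E_v)$. We first show that a point with $\|\nabla E\| < \eta^3$ is special. Suppose that $|w| \geq \eta^2$ at such a point. Then the bracket in $E_w$ is less than $\eta$, so $s - w^2 \geq (1-v)^2/(2\eta^2) - \eta/4$. In particular $s \geq -\eta/4$, and
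$$ E_s \geq \frac{(1-v)^2}{\eta^2} + 5v^2 - 4 - \eta \geq \frac{5}{1+5\eta^2} - 4 - \eta > \frac12.$$
This is impossible, so $|w| < \eta^2$. The formula for $E_v$ now gives $(1+(s+3)^2)|v| \leq 2\eta^2$. The formula for $E_s$ then gives $|2(s-2) + 18(s/4)^{71}| \leq \eta$, and hence $|s-2| \leq 1/4$.

Let $R = 1 + |s| + |w| + |v|$. Only the first line of $E$ contributes to $F_t$, and this line has degree 4 in $(s,w,v)$. Therefore
$$ |F_t| \leq C|t|^{N-1}\eta^{-2}R^4, \qquad \|\nabla f\| \geq ct^{N-24}\|\nabla E\|.$$
If $R \leq 1/\eta$ and the point is not special, we get $|F_t|/\|\nabla f\| \leq C|t|^{23}\eta^{-9} = C|t|^5$. If $R \geq 1/\eta$, then $\|\nabla E\| \geq cR^7 - C\eta^{-2}R^3 \geq R^6$, and the ratio is at most $C|t|^{23}$. In both cases it is at most $t^2$, and the step has length at most 2.

(b) Suppose first that $|1-v| \leq \eta/2$. The bracket in $E_w$ is at most $-2$. Thus $-F_u$ has the sign of $u$ and $|F_u| \geq 20|t|^{N-71}$, while $|F_x| \leq Ct^{N-24}$. Since $f_y = F_u$ and $f_x = F_x - 2xF_u$, the difference $y' - y$ has the sign of $u$, and $|x' - x| \leq |y' - y|/10$. It follows that $u' - u = (y' - y) - (x'+x)(x'-x)$ also has the sign of $u$.

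Suppose now that $|1-v| > \eta/2$. If $v > 1$, then $E_v \geq 8v^7$. If $v < 1$, then $2(1-v)w^2/\eta^2 \geq 100$. This gives $E_v \leq 74 + 8 - 100$ for $0 \leq v < 1$ and $E_v \leq 8v^7 - 100$ for $v < 0$. In all cases, $|E_v| \geq c(1+|v|)^2$, while $|E_s| + |E_w| \leq C\eta^{-2}(1+|v|)^2$. Hence $|F_x| + |F_u| \leq Ct^{140}|F_z|$, and the step changes $x$, $y$ and $u$ by $O(t^{140})$.
\end{proof}

\subsection{Typical steps}
Fix a large $n$ and put $\alpha = n^{-6}$. Call a step \textit{typical} if
$$ |t'| \geq \alpha|t|, \qquad |u'| \geq \alpha|u| \qquad \mbox{and} \qquad |u'| \geq \alpha(x'-x)^2.$$
Condition on everything that precedes the error $\xi$ of a step. Then $t'$ and $u'$ are polynomials of degree at most 2 in $\lambda = 1 + \beta\xi$. Their constant terms are $t$ and $u$, and the quadratic coefficient of $u'$ has modulus at least $(x'-x)^2/4$. If a polynomial $q$ of degree at most 2 has a coefficient of modulus 1, then $\{\lambda \in [0,2] : |q(\lambda)| < 4\alpha\}$ has measure $O(\sqrt{\alpha})$, as one sees by factoring $q$. A step is therefore atypical with probability $O(n^{-3}/\beta)$. With probability $1 - O(n^{-2}/\beta)$, the first $n$ steps are all typical.

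By the Borel--Cantelli lemma, it suffices to prove the following deterministic statement for large $n$: \textit{no chain of at most $n$ typical steps in the unit ball leads from the initial point to a point with $|t| < \alpha^5 = n^{-30}$.}

\subsection{Conclusion}
Suppose that there is such a chain. For large $n$, the initial point has $|t| > \alpha^2$. Let $p_1, \dots, p_l$ be the points of the chain after the last one with $|t| > \alpha^2$. In this subsection, a subscript $k$ refers to a coordinate of $p_k$. We have $|t_1| > \alpha^3$, $|t_l| < \alpha^5$ and $0 < |t_k| \leq \alpha^2$ for all $k$. By Lemma \ref{lem:trench}(a), any succession of steps from non-special points changes $t$ by a factor $1 + O(n\alpha^2)$. In particular, one of $p_1, \dots, p_{l-1}$ is special.

Let $p_i$ and $p_j$, $i<j$, be consecutive special points. Then $t_k/t_j = 1 + O(n\alpha^2)$ for $i < k \leq j$. We show by backward induction that
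\begin{equation} \label{eq:back}
|u_k| \leq 20|t_j|^{73} + 2(j-k)t_j^{100}, \qquad |x_k - x_j| \leq (j-k)t_j^{36} \qquad (i < k \leq j).
\end{equation}
This holds for $k=j$. If it holds for $k+1$, then $|u_{k+1}| \leq 21|t_j|^{73}$. Since the step from $p_k$ is typical,
\begin{equation} \label{eq:short}
|x_{k+1} - x_k| \leq \big(21|t_j|^{73}/\alpha\big)^{1/2} \leq t_j^{36}.
\end{equation}
This gives the second part of \eqref{eq:back}, and with it $1 \leq s_k \leq 3$. Typicality also gives $|w_k| \leq 42\alpha \leq 1/2$. If $|w_k| \leq 10|t_k|$, then $|u_k| \leq 20|t_j|^{73}$. Otherwise Lemma \ref{lem:trench}(b) gives $|u_k| \leq |u_{k+1}| + 2t_j^{100}$. This completes the induction.

The bound \eqref{eq:short} also applies to $k=i$. Since $x_j \geq t_j^{24}$, we obtain
$$ |x_i - x_j| \leq nt_j^{36} \leq n\alpha^{24}x_j.$$
There are at most $n$ special points, so their values of $x$ agree up to a factor 2. Each of them has $7/4 \leq x/t^{24} \leq 9/4$, so their values of $|t|$ also agree up to a factor 2.

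The first special point has $|t| \geq \alpha^3/2$. The last special point among $p_1, \dots, p_{l-1}$ therefore has $|t| \geq \alpha^3/4$, and its successor has $|t| \geq \alpha^4/4$. All later steps start from non-special points. Hence $|t_l| \geq \alpha^4/8 > \alpha^5$, which is a contradiction. \qed

\smallskip
If squares and fourth powers of new variables are added to $f$, the first four coordinates still perform steps of the form \eqref{eq:model} in the unit ball of $\mathbb{R}^4$. The Hessian of $f$ vanishes at the origin, so this gives the examples announced in Comment (2).

\section{Comments and Remarks}

\subsection{The parameter $m$}
The threshold $m_0$ depends on $f$, but the threshold $t_0$ does not depend on $m$. If $m_0$ is unknown, one can run a copy of Algorithm 1 for every $m \geq 1$ and give the $m$-th copy a fraction $2^{-m}$ of the steps. This is still a rule of the form \eqref{eq:model}. Under the other assumptions of Theorem \ref{thm:1}, with probability at least $1-t$, the smallest value of $f$ found in $n$ steps is eventually at most $\exp(-n^c)$ for some $c>0$.

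\subsection{Exceptional stepsizes}
In \cite{cs}, there is a small exceptional set of parameters for which some factor $1 - \tau_n\lambda$, with $\lambda$ an eigenvalue of the Hessian, almost vanishes and convergence is faster than predicted. The deterministic statement in \S 4.2 has a similar meaning. On our polynomial, a chain of $n$ positive steps in the unit ball can beat $n^{-30}$ only if one of its steps produces an almost exact cancellation. The errors are used only to make this unlikely. We do not know whether a rule with exact or with negative stepsizes can converge nearly linearly at every strict analytic minimum.

\subsection{Other questions}
The rate in Theorem \ref{thm:1} is probably far from optimal, and our proof does not give an exponent $c$ independent of $f$. We have not treated minima that are not isolated, or the case of an unknown minimal value. Finally, the polynomial of Theorem \ref{thm:2} vanishes to very high order along its trench, while fourth-order growth is covered by \cite{ddj}. It would be interesting to know the lowest order of growth at which the obstruction can occur.

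\end{document}
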